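# Noisy Hankel Matrix Completion at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence generated by a linear dynamical system of order $r$ has a Hankel matrix of rank at most $r$. Under an incoherence condition, minimizing the nuclear norm of this matrix recovers the sequence from $O(\mu r\log^4 n)$ noiseless samples. The known error bounds for noisy samples, however, lose a polynomial factor in the length $n$.

This paper removes that factor at the same sample size, with no assumption on the singular values or the noise level. For both bounded and Gaussian noise, convex relaxation attains the optimal error in nuclear norm, and in Frobenius norm outside two small corners. For Gaussian noise, a de-biased version is optimal in the full Frobenius and spectral norms. If samples are drawn more densely near the two ends, a reweighted program needs no incoherence at all. The analysis replaces dual certificates by a reduction to Fourier sampling.

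## 1 Introduction

### 1.1 Motivation: how stable is Hankel matrix completion?

Impulse responses of low-order systems, sums of sinusoids and polynomial trends all obey short linear recurrences. Learning such a sequence from a few of its values amounts to completing a low-rank Hankel matrix. This formulation is used in system identification [FPST13], in spectral compressed sensing [CC14] and, with more general index sets, in learning weighted automata [BM12].

Chen and Chi [CC14] proved that nuclear norm minimization, which they called EMaC, completes an incoherent $n\times n$ Hankel matrix of rank $r$ from $m\gtrsim\mu r\log^4 n$ random values. When the noise has Euclidean norm $\delta$, they bound the Frobenius error by $O(n^3\delta)$. A well-conditioned inverse problem would give $n\delta/\sqrt m$.

Unstructured matrix completion had a similar gap. Chen, Chi, Fan, Ma and Yan [CCFMY20] closed it for random noise, bounded rank and bounded condition number, and listed the Hankel case as an open direction. Their leave-one-out argument uses independence between rows. A Hankel matrix has no such independence, since one sample fills a whole anti-diagonal.

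### 1.2 A preview of the results

1. With $m\gtrsim\mu r\log^4n$ samples, the Frobenius error of EMaC is $O(\sqrt r\,n\delta/\sqrt m)$. Outside two small corners it is $O(n\delta/\sqrt m)$, which is optimal. One draw of the sample locations works for all incoherent signals and all noise vectors.
2. Under Gaussian noise, penalized least squares is minimax optimal in nuclear norm, and in Frobenius norm outside the corners.
3. De-biasing removes the exception for the corners. It also gives the optimal spectral norm error and a bound on every entry.
4. With non-uniform sampling, $O(r\log^5n)$ samples suffice for every sequence of Hankel rank $r$. Its frequencies may be arbitrarily close, and its modes may grow or decay at any rate.

## 2 Models and notation

**Ground truth.** Let $N=2n-1$. For $z=(z_0,\dots,z_{N-1})\in\mathbb C^N$, write $\mathcal H(z)=(z_{i+j})_{0\le i,j<n}$. The unknown sequence is $x$. The matrix $M=\mathcal H(x)$ has rank $r\ge1$ and compact SVD $U\Sigma V^*$. Set
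$$w_t=\min\{t+1,\,N-t\},\qquad d_i=\min\{i+1,\,n-i\},\qquad L=2\log(en).$$
Thus $w_t$ is the length of the $t$th anti-diagonal. Directly from the definitions,
$$\max\{d_i,d_j\}\le w_{i+j},\qquad \sum_i 1/d_i\le L,\qquad \sum_t 1/w_t\le L. \tag{2.1}$$

**Observation models.** We observe
$$y_s=x_{t_s}+\xi_s,\qquad s=1,\dots,m,$$
where the locations $t_s$ are drawn independently from a distribution $\pi$. Unless stated otherwise, $\pi$ is uniform. *Bounded noise* is any vector with $\|\xi\|_2\le\delta$. *Gaussian noise* has independent circular complex Gaussian entries of variance $\sigma^2>0$, independent of the locations. In that case we put
$$\lambda_\star=\sigma n\sqrt{(\log n)/m}.$$

**Incoherence.** The sequence $x$ is $\mu$-incoherent if
$$\max\{\|U\|_{2,\infty},\|V\|_{2,\infty}\}\le\rho:=\sqrt{\mu r/n},$$
where $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. Necessarily $\mu\ge1$.

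**Norms and constants.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Deleting two triangular corners of side $\ell$ gives the seminorm
$$\|X\|_{F,\ell}^2=\sum_{i,j:\ w_{i+j}\ge\ell}|X_{ij}|^2 .$$
The symbols $C$, $c$ and $\lesssim$ refer to absolute constants. Throughout, $n$ exceeds an absolute constant and $m\le n^2$. The constants $C_\lambda$, $C_\tau$ and $C_0$ below are chosen sufficiently large, in that order.

## 3 Estimators and main results

### 3.1 Background: two convex programs

For bounded noise, we study the program of [CC14]:
$$\text{minimize}\quad\|\mathcal H(z)\|_*\qquad\text{subject to}\quad\sum_s|z_{t_s}-y_s|^2\le\delta^2. \tag{3.1}$$
For Gaussian noise, we use penalized least squares on the observed entries of the Hankel matrix. A sample at $t$ accounts for $w_t$ entries, so the program is
$$\text{minimize}\quad\frac{N}{2m}\sum_s w_{t_s}|z_{t_s}-y_s|^2+\lambda\|\mathcal H(z)\|_*,\qquad\lambda=C_\lambda\lambda_\star. \tag{3.2}$$

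### 3.2 Constructing a de-biased estimator

Given an estimate $z$ and a batch $\mathcal B$ of fresh samples, define
$$\mathsf{db}(z,\mathcal B)=z+\frac N{|\mathcal B|}\sum_{s\in\mathcal B}(y_s-z_{t_s})\,e_{t_s},$$
where $e_t$ is a standard basis vector. This is unbiased for $x$. We reduce its variance with the map $\mathcal T_\tau$, which deletes the singular values that are at most $\tau$. Correcting a convex estimate in this way and then truncating its SVD is the construction of Chen, Fan, Ma and Yan [CFMY19] for unstructured matrices. We repeat it on fresh batches with decreasing thresholds.

For a matrix $X$, let $\mathsf{border}(X)$ be the sequence $(X_{0,0},\dots,X_{0,n-1},X_{1,n-1},\dots,X_{n-1,n-1})$.

**Algorithm 1.** Let $K=\lceil\log_2n\rceil+1$. Form disjoint batches $\mathcal B_0,\mathcal B_{K+1}$ of size $\lfloor m/3\rfloor$ and $\mathcal B_1,\dots,\mathcal B_K$ of size $\lfloor m/(3K)\rfloor$.

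1. Let $z^0$ solve (3.2) on $\mathcal B_0$, with $|\mathcal B_0|$ in place of $m$.
2. For $j=1,\dots,K$, set $\tau_j=2^{K-j}C_\tau\lambda_\star\log^{3/2}n$ and
$$z^j=\mathsf{border}\big(\mathcal T_{\tau_j}\mathcal H(\mathsf{db}(z^{j-1},\mathcal B_j))\big).$$
3. Return $x^{\mathsf d}=z^K$ and $M^{\mathsf d}=\mathcal T_{C_\tau\lambda_\star}\mathcal H(\mathsf{db}(z^K,\mathcal B_{K+1}))$.

The algorithm uses $\sigma$, but neither $r$ nor $\mu$.

### 3.3 Main results: guarantees under uniform sampling

The results of this subsection assume
$$m\ge C_0\,\mu r\log^4n. \tag{3.3}$$
The corners have side
$$\ell=8C_1Nr\log^3n\,/\,m,$$
where $C_1$ is the absolute constant of Proposition 1. Condition (3.3) gives $\ell\le n/(\mu L)$. The corners therefore hold an $O(1/\log^2n)$ fraction of the matrix.

**Theorem 1 (Bounded noise).** *Assume (3.3). With probability at least $1-n^{-10}$ over the locations, the following holds for every $\mu$-incoherent $x$ of Hankel rank $r$ and every $\xi$ with $\|\xi\|_2\le\delta$. Each solution $\hat x$ of (3.1) obeys*
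$$\|\mathcal H(\hat x)-M\|_{F,\ell}\lesssim\frac{n\delta}{\sqrt m},\qquad\|\mathcal H(\hat x)-M\|_F\le\|\mathcal H(\hat x)-M\|_*\lesssim\sqrt r\,\frac{n\delta}{\sqrt m}.$$

**Theorem 2 (Gaussian noise).** *Assume (3.3) and let $x$ be $\mu$-incoherent. With probability $1-O(n^{-10})$, each solution $\hat x$ of (3.2) obeys*
$$\|\mathcal H(\hat x)-M\|_{F,\ell}\lesssim\sqrt r\,\lambda_\star,\qquad\|\mathcal H(\hat x)-M\|_*\lesssim r\lambda_\star .$$

**Remark 1.** These two proofs use the randomness of the locations only through a Chernoff bound. That bound remains valid for sampling without replacement [Hoe63, Theorem 4]. Both theorems thus also hold for a uniformly random set of $m$ distinct locations.

In the full Frobenius norm, Theorems 1 and 2 are within a factor $\sqrt r$ of the optimal rate. For Gaussian noise, de-biasing removes this factor.

**Theorem 3 (The de-biased estimator).** *Under the assumptions of Theorem 2, with probability $1-O(n^{-9})$,*
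$$\operatorname{rank}(M^{\mathsf d})\le r,\qquad\|M^{\mathsf d}-M\|\lesssim\lambda_\star,\qquad\|M^{\mathsf d}-M\|_F\lesssim\sqrt r\,\lambda_\star,$$
$$\frac1n\|x^{\mathsf d}-x\|_2^2\lesssim\frac{\sigma^2\mu r\log^4n}{m},\qquad\|x^{\mathsf d}-x\|_\infty\lesssim\frac{\sigma\mu r\log^2n}{\sqrt m}.$$
*On the same event, $\operatorname{rank}(M^{\mathsf d})=r$ if the $r$th singular value of $M$ is at least $2C_\tau\lambda_\star$.*

The matrix $M^{\mathsf d}$ need not be Hankel. Averaging its anti-diagonals makes it so and does not increase the Frobenius error.

### 3.4 Dispensing with incoherence

Uniform sampling with $m\ll n$ requires some assumption: the sequence $e_0$ has Hankel rank one and usually goes unseen. It is enough to give the two ends more weight. Take
$$\pi_t\propto1/w_t,\qquad D=\operatorname{diag}(d_i^{-1/4}),\qquad \mathcal L(z)=\frac1m\sum_s\frac{|z_{t_s}-y_s|^2}{\pi_{t_s}}.$$

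**Theorem 4 (Arbitrary sequences of low order).** *Let $m\ge C_0r\log^5n$.*

*(a) With probability at least $1-n^{-10}$, the following holds for every $x$ of Hankel rank at most $r$ and every noise vector with $\mathcal L(x)\le\delta^2$. Each minimizer $\hat x$ of $\|D\mathcal H(z)D\|_*$ subject to $\mathcal L(z)\le\delta^2$ obeys $\|\hat x-x\|_2\le20\delta$.*

*(b) Let $x$ have Hankel rank at most $r$, let the noise be Gaussian, and set $\lambda=C_\lambda\sigma\sqrt{n/m}\,\log n$. With probability $1-O(n^{-10})$, each minimizer $\hat x$ of $\frac12\mathcal L(z)+\lambda\|D\mathcal H(z)D\|_*$ obeys*
$$\frac1n\|\hat x-x\|_2^2\lesssim\frac{\sigma^2r\log^3n}{m}.$$

Part (a) covers misspecification. If the samples come from $x+g$ for a fixed sequence $g$, then $\mathbb E\mathcal L(x)=\|g\|_2^2$. By Markov's inequality, any $\delta\ge10\|g\|_2$ is admissible with probability at least $0.99$.

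### 3.5 Lower bounds and optimality

**Theorem 5.** *Let $r\le n/8$ and $\ell\le n/2$. Consider the $1$-incoherent sequences of Hankel rank $r$.*

*(a) Under bounded noise, for any locations, every estimator has worst-case error at least $n\delta/\sqrt{2m}$ in $\|\cdot\|_{F,\ell}$, and at least $\sqrt r\,n\delta/\sqrt m$ in $\|\cdot\|_*$.*

*(b) Under Gaussian noise and any $\pi$, fix one of the losses*
$$\|\hat M-M\|,\qquad r^{-1/2}\|\hat M-M\|_{F,\ell},\qquad r^{-1}\|\hat M-M\|_*,\qquad\sqrt{n/r}\,\|\hat x-x\|_2 .$$
*For every estimator, some sequence makes this loss at least $c\sigma n\sqrt{\log(n/r)/m}$ with probability at least $1/2$.*

The bounds of Theorem 1 in $\|\cdot\|_{F,\ell}$ and $\|\cdot\|_*$ are therefore optimal up to constants. So are Theorem 2 and the two matrix norm bounds of Theorem 3, whenever $r\le n^{0.99}$. Theorem 4(b) is optimal up to logarithmic factors.

### 3.6 Some intuition

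Suppose all frequencies of $x$ lie on the Fourier grid of size $n$. The singular values of $\mathcal H(x)$ are then $n$ times the moduli of its Fourier coefficients. Hankel completion becomes compressed sensing from Fourier samples, which is known to be stable.

One half of this correspondence survives off the grid. For any error sequence $h$, the tapered sequence $(w_th_t)$ has Fourier $\ell_1$ norm at most $\|\mathcal H(h)\|_*$. Hence an error of small nuclear norm cannot hide from random samples, except near the ends, where the taper is small. Incoherence says that the signal's singular vectors put little weight there. Theorem 4 instead samples the ends often enough to see them.

## 4 Prior art

**Hankel matrix completion.** Two families of methods have been analyzed.

- *Convex relaxation.* Exact recovery with nearly linear sample size is due to [CC14]. The noise bounds there and in [YKJL17] lose polynomial factors in $n$. Stable recovery is known when the measurements are Gaussian linear combinations of the entries [CQXY16, SOF22]. Those arguments rely on the Gaussian design and do not cover sampled entries.
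- *Nonconvex methods.* The guarantees for iterative thresholding in [CWW19, ZW19] require a sample size at least quadratic in $r$.

To our knowledge, Theorems 1–3 are the first optimal noise bounds for sampled entries with a sample size nearly linear in $r$.

**Unstructured matrix completion.** The first stability bound [CP10] also had a dimension factor. Krahmer and Stöger [KS21] showed that such a factor is forced by the geometry of the descent cone. Our proof of Theorem 1 bounds the whole descent cone, so this obstruction disappears for Hankel matrices. Random noise is treated in [CCFMY20, CFMY19].

**Estimation without frequency separation.** The atomic norm guarantees of [TBSR13] assume separated frequencies. When no data are missing, nearly optimal rates without separation were obtained by Lee [Lee22] for impulse responses and by Ostrovskii [Ost24] for linear recurrences. Both work at several scales, which our weights $D$ do within one matrix.

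Fourier interpolation without a frequency gap is studied in [CKPS16, CP19, SSWZ23], the last of which uses $\widetilde O(r^4)$ samples. That line concerns continuous time, and its fast algorithms run in time polylogarithmic in the bandwidth. Theorem 4 concerns discrete time, and its programs have size polynomial in $n$. A sampling density of the same shape as ours appears in [CP19].

**Techniques.** Lemma 1 is the easy direction of a classical duality for Hankel operators [Pel03]. Lemma 2 is a one-sided, weighted form of the restricted isometry property for Fourier samples, proved by the level-set method of Bourgain [Bou14] and Haviv and Regev [HR17]. The cone argument in Proposition 1 is standard [NRWY12]. Controlling entries through powers of the error matrix, on fresh batches, goes back to Jain and Netrapalli [JN15], and was used for Hankel matrices in [ZW19]. Our martingale proof of the bound on powers is close in spirit to [HNTW22].

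## 5 Architecture of the proof

This section states the key lemmas and derives Theorems 1–4 from them. The remaining proofs are in the appendices.

### 5.1 From the nuclear norm to Fourier sampling

Every $f\in\mathbb C^N$ has a unique expansion $f_t=\sum_\omega c_\omega e^{\mathrm i\omega t}$ over $\omega\in\{2\pi k/N:0\le k<N\}$. Define $\|f\|_{\mathsf W}=\sum_\omega|c_\omega|$.

**Lemma 1.** *If $f_t=\sum_{i+j=t}X_{ij}$ for a matrix $X\in\mathbb C^{n\times n}$, then $\|f\|_{\mathsf W}\le\|X\|_*$.*

*Proof.* By the SVD, it suffices to treat $X=pq^\top$. Then $f$ is the cyclic convolution of $p$ and $q$, padded with zeros to length $N$. Hence $c_\omega=\hat p(\omega)\hat q(\omega)/N$, where $\hat p(\omega)=\sum_jp_je^{-\mathrm i\omega j}$. Cauchy–Schwarz and Parseval give $\sum_\omega|c_\omega|\le\|p\|_2\|q\|_2$. ∎

**Lemma 2.** *Fix $\pi$ and weights $g_t\in[0,1]$. With probability at least $1-n^{-10}$, every $f\in\mathbb C^N$ obeys*
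$$m\sum_t\pi_tg_t|f_t|^2\le43\sum_sg_{t_s}|f_{t_s}|^2+C\|f\|_{\mathsf W}^2\log^3n .$$

*Proof.* See Appendix A. ∎

### 5.2 A master bound for the convex programs

Fix a positive diagonal matrix $D$, a positive distribution $\pi$, and weights $0<v_t\le u_t$. Put
$$R(z)=\|D\mathcal H(z)D\|_*,\qquad a_t=\sum_{i+j=t}D_{ii}D_{jj},$$
$$\|h\|_v^2=\sum_tv_t|h_t|^2,\qquad\|h\|_{\rm emp}^2=\frac1m\sum_s\frac{u_{t_s}}{\pi_{t_s}}|h_{t_s}|^2 .$$
The anti-diagonal sums of $D\mathcal H(h)D$ are $a_th_t$, so Lemma 1 gives
$$\|(a_th_t)_t\|_{\mathsf W}\le R(h). \tag{5.1}$$
The noise enters through
$$G=\max_\omega\Big|\frac1m\sum_s\frac{u_{t_s}}{\pi_{t_s}a_{t_s}}\,\bar\xi_s\,e^{\mathrm i\omega t_s}\Big| .$$
Let $P_1,P_2$ be the projectors onto the left and right singular subspaces of $DMD$. Write $\mathcal P_T(X)=P_1X+(I-P_1)XP_2$.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Suppose that, for some $\bar r>0$,*
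$$v_t\le\frac{m\pi_ta_t^2}{C_1\bar r\log^3n}\quad\text{for all }t. \tag{5.2}$$
*Then, with probability at least $1-n^{-10}$, statements (i) and (ii) hold for every noise vector and every $x$ satisfying*
$$\|\mathcal P_T(D\mathcal H(h)D)\|_*\le\sqrt{\bar r}\,\|h\|_v\quad\text{for all }h. \tag{5.3}$$

*(i) If $R(x+h)\le R(x)$, then $\|h\|_v\le10\|h\|_{\rm emp}$ and $R(h)\le2\sqrt{\bar r}\,\|h\|_v$.*

*(ii) If $\lambda>0$, $\lambda\ge2G$, and $x+h$ minimizes $\frac1{2m}\sum_s\frac{u_{t_s}}{\pi_{t_s}}|z_{t_s}-y_s|^2+\lambda R(z)$, then $\|h\|_v\le400\sqrt{\bar r}\,\lambda$ and $R(h)\le4\sqrt{\bar r}\,\|h\|_v$.*

*Proof.* Apply Lemma 2 with $f_t=a_th_t$ and $g_t=C_1\bar r\,v_t\log^3n/(m\pi_ta_t^2)$, which lies in $[0,1]$ by (5.2). Using (5.1) and $v_t\le u_t$, and taking $C_1$ large, we obtain
$$\|h\|_v^2\le43\|h\|_{\rm emp}^2+\frac{R(h)^2}{32\bar r}\quad\text{for all }h.$$
In particular,
$$R(h)\le4\sqrt{\bar r}\,\|h\|_v\quad\Longrightarrow\quad\|h\|_v^2\le86\|h\|_{\rm emp}^2. \tag{5.4}$$

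Let $X=D\mathcal H(h)D$. The singular subspaces of $X-\mathcal P_T(X)=(I-P_1)X(I-P_2)$ are orthogonal to those of $DMD$, so the nuclear norms of these two matrices add. Two triangle inequalities and (5.3) then give
$$R(x+h)-R(x)\ge R(h)-2\|\mathcal P_T(X)\|_*\ge R(h)-2\sqrt{\bar r}\,\|h\|_v. \tag{5.5}$$
Statement (i) follows from (5.4) and (5.5).

For (ii), expand $(a_th_t)$ in the Fourier basis and use (5.1) to get
$$\Big|\frac1m\sum_s\frac{u_{t_s}}{\pi_{t_s}}\bar\xi_sh_{t_s}\Big|\le G\,R(h)\le\frac\lambda2R(h).$$
Comparing the objective at $x+h$ and at $x$, and inserting (5.5), yields
$$\|h\|_{\rm emp}^2+\lambda R(h)\le4\lambda\sqrt{\bar r}\,\|h\|_v .$$
Thus (5.4) applies, and $\|h\|_v^2\le344\lambda\sqrt{\bar r}\,\|h\|_v$. ∎

### 5.3 Choosing the weights (Proofs of Theorems 1, 2 and 4)

**Uniform sampling.** Take $D=I$, so that $a_t=w_t$. Set
$$u_t=w_t,\qquad v_t=w_t\min\{1,w_t/\ell\},\qquad\bar r=8r.$$
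Since $v_t\le w_t^2/\ell$, the definition of $\ell$ gives (5.2). Also $\|\mathcal H(h)\|_{F,\ell}\le\|h\|_v$.

To verify (5.3), let $\Gamma$ be the positive diagonal matrix with $\Gamma_{ii}^2=\min\{1,d_i/\ell\}$. By (2.1) and $\ell\le n/(\mu L)$,
$$\|\Gamma\mathcal H(h)\|_F\le\|h\|_v,\qquad\|\Gamma^{-1}U\|_F^2\le r+\rho^2\ell\sum_i\frac1{d_i}\le2r.$$
Therefore
$$\|U^*\mathcal H(h)\|_*\le\|\Gamma^{-1}U\|_F\,\|\Gamma\mathcal H(h)\|_F\le\sqrt{2r}\,\|h\|_v .$$
The same bound holds for $\|\mathcal H(h)V\|_*$. Adding the two proves (5.3).

In Theorem 1, both $x$ and $\hat x=x+h$ are feasible. Hence $R(x+h)\le R(x)$ and $\|h\|_{\rm emp}^2\le4Nn\delta^2/m$. Proposition 1(i) gives the theorem.

In Theorem 2, condition on the locations. Then $G$ is the largest modulus of $N$ complex Gaussians of variance $\sigma^2N^2/m$. So $G\lesssim\lambda_\star$ with probability at least $1-n^{-10}$, and Proposition 1(ii) gives the theorem. ∎

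**Non-uniform sampling.** Take $D$ and $\pi$ from Section 3.4, with $u_t=v_t=1$ and $\bar r=2rL$. By (2.1), $a_t\ge\sqrt{w_t}$ and $\pi_t\ge1/(Lw_t)$. Hence $\pi_ta_t^2\ge1/L$, and (5.2) holds when $m\ge C_0r\log^5n$.

By Cauchy–Schwarz, $\sum_{i+j=t}(d_id_j)^{-1/2}\le L$. Thus $\|D\mathcal H(h)D\|_F^2\le L\|h\|_2^2$. The map $\mathcal P_T$ is an orthogonal projection whose outputs have rank at most $2r$, so (5.3) holds for every $x$ of Hankel rank at most $r$. Theorem 4(a) now follows from Proposition 1(i), because $\|h\|_{\rm emp}\le2\delta$.

For (b), the variables $(\pi_{t_s}a_{t_s})^{-2}$ are bounded by $L^2n$ and have mean at most $LN$. By Chernoff's bound, their sum is at most $2mLN$ with probability at least $1-e^{-m/(3L)}$. On that event, the Gaussians defining $G$ have variance at most $2\sigma^2LN/m$. So $G\lesssim\sigma\sqrt{n/m}\,\log n$ with probability $1-O(n^{-10})$. Proposition 1(ii) completes the proof. ∎

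### 5.4 Key lemmas for de-biasing (Proof of Theorem 3)

Consider one round of Algorithm 1, started from a fixed $z$. Define
$$\tilde z=\mathsf{db}(z,\mathcal B),\qquad E=\begin{pmatrix}0&\mathcal H(\tilde z-x)\\ \mathcal H(\tilde z-x)^*&0\end{pmatrix},\qquad W=\begin{pmatrix}U&0\\0&V\end{pmatrix}.$$
The first lemma shows that $E$ is small and that its powers keep the rows of $W$ small.

**Lemma 3.** *Let $b=|\mathcal B|\in[\log^2n,n^2]$, and put*
$$\beta=\sqrt{\frac{\log n}b}\Big(n\sigma+\sqrt n\,\|z-x\|_2\Big)+\frac{n\log n}b\|z-x\|_\infty .$$
*With probability $1-O(n^{-10})$,*
$$\|E\|\le C\beta,\qquad\|E^kW\|_{2,\infty}\le3\rho\,(C\beta\log n)^k\quad\text{for }1\le k\le K.$$

*Proof.* See Appendix B. ∎

The second lemma is deterministic.

**Lemma 4.** *Let $Z=\mathcal T_\tau\mathcal H(\tilde z)$. If $\|E\|\le\tau/4$, then $\operatorname{rank}(Z)\le r$ and $\|Z-M\|\le5\tau/4$. If also $\|E^kW\|_{2,\infty}\le3\rho(\tau/4)^k$ for $1\le k\le K$, then*
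$$\|\mathsf{border}(Z)-x\|_2\le9\rho\tau,\qquad\|\mathsf{border}(Z)-x\|_\infty\le64\rho^2\tau .$$

*Proof.* See Appendix C. ∎

We show by induction that, before round $j\le K$,
$$\|z^{j-1}-x\|_2\le18\rho\tau_j,\qquad\|z^{j-1}-x\|_\infty\le128\rho^2\tau_j. \tag{5.6}$$
For $j=1$, Theorem 2 bounds both norms by $\|\mathcal H(z^0)-M\|_*\lesssim r\lambda_\star$. This implies (5.6), since $\min\{\rho,\rho^2\}\ge r/n$ and $\tau_1\ge C_\tau n\lambda_\star$.

Suppose (5.6) holds for $j$, and condition on the earlier batches. The batch size is of order $m/\log n$, so
$$\beta\log n\lesssim\lambda_\star\log^{3/2}n+\tau_j\Big(\sqrt{\frac{\mu r\log^4n}m}+\frac{\mu r\log^3n}m\Big)\lesssim\big(C_\tau^{-1}+C_0^{-1/2}\big)\tau_j .$$
Lemma 3 therefore supplies both hypotheses of Lemma 4. We obtain $\|z^j-x\|_2\le9\rho\tau_j$ and $\|z^j-x\|_\infty\le64\rho^2\tau_j$. For $j<K$ this is (5.6) at $j+1$. For $j=K$ it gives the two bounds on $x^{\mathsf d}$.

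When $C_0$ is large relative to $C_\tau$, these bounds imply
$$\|z^K-x\|_2\le\sigma\sqrt n,\qquad\frac{n\log n}m\|z^K-x\|_\infty\le\lambda_\star .$$
In the last step, Lemma 3 thus gives $\|E\|\le C\lambda_\star\le C_\tau\lambda_\star/4$. Lemma 4 yields the rank and spectral norm bounds. The Frobenius bound follows because $M^{\mathsf d}-M$ has rank at most $2r$, and exact rank recovery follows from Weyl's inequality. A union bound over the $K+2$ batches finishes the proof. ∎

## 6 Discussion

Hankel matrix completion is stable at the sample size required by the noiseless theory of [CC14]. Some questions remain.

- *The corners for the convex programs.* We have not shown that (3.1) or (3.2) alone is optimal in the full Frobenius norm when $r$ grows. We do not know whether the extra factor $\sqrt r$ is real.
- *Logarithms and sample splitting.* The powers of $\log n$ in the sample sizes are unlikely to be sharp. Algorithm 1 also uses fresh batches, which our proof needs but the method may not.
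- *Larger alphabets.* The Hankel matrices of weighted automata are indexed by words, which do not commute. Our Fourier argument does not apply to them.

## Appendix A. Proof of Lemma 2

By homogeneity, assume $\|f\|_{\mathsf W}=1$, so that $|f_t|\le1$. Consider the levels $\tau=2^{-j}$ for $1\le j\le\lceil\log_2n\rceil$. Each is at least $1/(2n)$.

**A net at each level.** Draw $\omega$ with probability $|c_\omega|$. The random sequence $(c_\omega/|c_\omega|)e^{\mathrm i\omega t}$ has mean $f$ and entries of modulus one. By Hoeffding's inequality and a union bound over $t$, some average of $q=\lceil C\tau^{-2}\log n\rceil$ such sequences is within $\tau/8$ of $f$ at every $t$.

Round each phase $c_\omega/|c_\omega|$ to a root of unity of order $64n$. This adds an error of at most $\tau/8$. So there is a deterministic set $\mathcal N_\tau$ that approximates every such $f$ within $\tau/4$ at every $t$, and
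$$\log|\mathcal N_\tau|\le q\log(64nN)\lesssim\tau^{-2}\log^2n .$$

**Counting samples in level sets.** For a set $A$ of locations, let $S(A)=\sum_sg_{t_s}\mathbf 1\{t_s\in A\}$ and $\bar S(A)=m\sum_{t\in A}\pi_tg_t$. Chernoff's bound gives $\mathbb P\{S(A)<\bar S(A)/2\}\le e^{-\bar S(A)/8}$. Hence, for any $\theta>0$, we have $\bar S(A)\le2S(A)+8\theta$ with probability at least $1-e^{-\theta}$.

Apply this with $\theta=\log|\mathcal N_\tau|+11\log n$ to the sets $A=\{t:|\tilde f_t|\ge3\tau/4\}$, for all $\tilde f\in\mathcal N_\tau$ and all levels. If $\tilde f$ approximates $f$, then $\{|f|\ge\tau\}\subseteq A\subseteq\{|f|\ge\tau/2\}$. With probability at least $1-n^{-10}$, all $f$ and $\tau$ therefore satisfy
$$\tau^2\,\bar S(\{|f|\ge\tau\})\le2\tau^2S(\{|f|\ge\tau/2\})+C\log^2n. \tag{A.1}$$

**Summing the levels.** For $0\le\alpha\le1$,
$$\alpha^2\le n^{-2}+4\sum_\tau\tau^2\mathbf 1\{\alpha\ge\tau\},\qquad\sum_\tau\tau^2\mathbf 1\{\alpha\ge\tau/2\}\le\frac{16}3\alpha^2 .$$
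Sum (A.1) over the $O(\log n)$ levels and use these inequalities with $\alpha=|f_t|$. The lemma follows, since $4\cdot2\cdot16/3<43$ and $m\le n^2$. ∎

## Appendix B. Proof of Lemma 3

Let $\|A\|_{\rm row}$ be the largest absolute row sum of $A$. This norm is submultiplicative, and $\|AW\|_{2,\infty}\le\rho\|A\|_{\rm row}$. For Hermitian $A$ it dominates the spectral norm.

### B.1 A sum of independent matrices

Index the batch by $s=1,\dots,b$ and write $h=z-x$. Condition on the event $\max_s|\xi_s|\le4\sigma\sqrt{\log n}$, whose probability is at least $1-n^{-14}$. The noise variables stay independent and centered, with second moments at most $\sigma^2$.

Put $\gamma_s=(N/b)(\xi_s-h_{t_s})$ and $X_s=\gamma_s\mathcal H(e_{t_s})$. Then $\mathbb EX_s=-\mathcal H(h)/b$, so
$$\mathcal H(\tilde z-x)=\sum_s(X_s-\mathbb EX_s).$$
Thus $E=\sum_sY_s$, where $Y_s$ is the Hermitian dilation of $X_s-\mathbb EX_s$. The $Y_s$ are independent and centered.

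Each row and column of $\mathcal H(e_t)$ has at most one nonzero entry. Hence $\eta_s:=\|Y_s\|_{\rm row}\le|\gamma_s|+\mathbb E|\gamma_s|$, and
$$\eta_s\le B:=\frac{2N}b\big(4\sigma\sqrt{\log n}+\|h\|_\infty\big),\qquad\sum_s\mathbb E\eta_s^2\le\nu^2:=\frac{4N^2}b\Big(\sigma^2+\frac{\|h\|_2^2}N\Big).$$
As $b\ge\log^2n$, we have $\nu\sqrt{\log n}+B\log n\lesssim\beta$. The matrix Bernstein inequality [Tro12] gives
$$\mathbb P\{\|E\|\ge\theta\}\le4n\exp\Big(-\frac{\theta^2/2}{\nu^2+B\theta/3}\Big).$$
Taking $\theta=C\beta$ proves the first claim.

### B.2 Powers of the error

For a random vector $\zeta$, write $\|\zeta\|_{L^q}=(\mathbb E\|\zeta\|_2^q)^{1/q}$. We use the Rosenthal–Burkholder inequality [Pin94, Theorem 4.1]: for $q\ge2$ and martingale differences $\zeta_s$ in a Hilbert space,
$$\Big\|\sum_s\zeta_s\Big\|_{L^q}\lesssim q\,\Big\|\max_s\|\zeta_s\|_2\Big\|_{L^q}+\sqrt q\,\Big\|\sum_s\mathbb E_{s-1}\|\zeta_s\|_2^2\Big\|_{L^{q/2}}^{1/2}. \tag{B.1}$$
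Here $\mathbb E_{s-1}$ conditions on $Y_1,\dots,Y_{s-1}$.

Let $q=\lceil20\log n\rceil$ and $\Lambda=C_2K(\sqrt q\,\nu+qB)$, with $C_2$ a large constant. Put $S_j=\sum_{s\le j}Y_s$. A *word of length $k$* is a row vector
$$F_j=e_i^\top A_0S_jA_1S_j\cdots S_jA_kW,$$
with $k$ factors $S_j$ and deterministic matrices satisfying $\|A_l\|_{\rm row}\le1$.

**Claim.** *For all $k\le K$ and $j\le b$, every word of length $k$ obeys $\|F_j\|_{L^q}\le\rho\Lambda^k$.*

*Proof.* We use induction on $k$. The case $k=0$ follows from the properties of $\|\cdot\|_{\rm row}$. For $k\ge1$, we have $F_0=0$, so $F_j=\sum_{s\le j}\Delta_s$ with $\Delta_s=F_s-F_{s-1}$.

Expand each factor $S_s=S_{s-1}+Y_s$. For each $l\ge1$, the increment $\Delta_s$ has $\binom kl$ terms containing $l$ copies of $Y_s$. Given $Y_s$, such a term is $\eta_s^l$ times a word of length $k-l$ in $S_{s-1}$. Its conditional $L^q$ norm is at most $\rho\eta_s^l\Lambda^{k-l}$, by the induction hypothesis.

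Write $\alpha_s=k\eta_s/\Lambda\le1$. Given $Y_s$, the $L^q$ norm of $\Delta_s$ is at most
$$\rho\Lambda^k(e^{\alpha_s}-1)\le2\rho\Lambda^k\alpha_s. \tag{B.2}$$
The terms with $l\ge2$ contribute at most $\rho\Lambda^k(e^{\alpha_s}-1-\alpha_s)\le\rho\Lambda^k\alpha_s^2$. The terms with $l=1$ vanish under $\mathbb E_{s-1}$. Minkowski's inequality gives
$$\sum_s\|\mathbb E_{s-1}\Delta_s\|_{L^q}\le\rho\Lambda^k\,k^2\nu^2/\Lambda^2 .$$
For $\zeta_s=\Delta_s-\mathbb E_{s-1}\Delta_s$, the bound (B.2) and Minkowski's inequality give
$$\|\zeta_s\|_{L^q}\le4\rho\Lambda^{k-1}kB,\qquad\big\|\mathbb E_{s-1}\|\zeta_s\|_2^2\big\|_{L^{q/2}}\le4\rho^2\Lambda^{2k-2}k^2\,\mathbb E\eta_s^2 .$$
The maximum over $s$ in (B.1) costs a factor $b^{1/q}\le e$. Altogether,
$$\|F_j\|_{L^q}\le\rho\Lambda^k\Big(\frac{Ck(qB+\sqrt q\,\nu)}\Lambda+\frac{k^2\nu^2}{\Lambda^2}\Big)\le\rho\Lambda^k$$
when $C_2$ is large. ∎

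Take $j=b$ and all $A_l=I$. Markov's inequality gives $\|e_i^\top E^kW\|_2\le3\rho\Lambda^k$ except with probability $3^{-q}\le n^{-20}$. Since $\Lambda\lesssim\beta\log n$, a union bound over $i$ and $k$ proves the second claim of the lemma. ∎

## Appendix C. Proof of Lemma 4

By Weyl's inequality, at most $r$ singular values of $\mathcal H(\tilde z)$ exceed $\tau/4$. Thresholding changes the matrix by at most $\tau$ in spectral norm. This proves the first two assertions.

Let $\bar M$ be the Hermitian dilation of $M$, and put $A=\bar M+E$ and $P=WW^*$. Let $\Pi$ project onto the eigenvectors of $A$ whose eigenvalues exceed $\tau$ in modulus. Then $\Delta=A\Pi-\bar M$ is the dilation of $Z-M$.

For $k>K$ we have $2^{-k}\le\rho$, so $\|E^kW\|_{2,\infty}\le(\tau/4)^k\le\rho(\tau/2)^k$. Together with the hypothesis, this gives
$$\|E^kW\|_{2,\infty}\le3\rho(\tau/2)^k\quad\text{for all }k\ge0. \tag{C.1}$$

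Let $Q$ be the pseudo-inverse of $A\Pi$. Then $\|Q\|\le1/\tau$ and $\Pi=AQ=\bar MQ+E\Pi Q$. It follows that $\|\bar MQ\|\le5/4$. Iterating the identity and using $\bar M=P\bar M$, we obtain the convergent series
$$\Pi=\sum_{k\ge0}(E^kW)(W^*\bar MQ)\,Q^k .$$
By (C.1),
$$\|\Pi\|_{2,\infty}\le8\rho,\qquad\|E\Pi\|_{2,\infty}\le4\rho\tau .$$

Now $\Delta=E\Pi-P\bar M(I-\Pi)$, and $\|\bar M(I-\Pi)\|\le\|A(I-\Pi)\|+\|E\|\le5\tau/4$. Hence $\|\Delta\|_{2,\infty}\le6\rho\tau$. The border of $Z-M$ lies in one row and one column, so its Euclidean norm is at most $6\sqrt2\,\rho\tau\le9\rho\tau$.

Finally, $(I-\Pi)\Delta(I-P)=0$, so $\Delta=\Pi\Delta+\Delta P-\Pi\Delta P$. The matrices $\Delta$, $\Pi$ and $P$ are Hermitian. By Cauchy–Schwarz, every entry of $\Delta$ has modulus at most
$$(8\rho)(6\rho\tau)+(6\rho\tau)\rho+(8\rho)(5\tau/4)\rho=64\rho^2\tau .\qquad∎$$

## Appendix D. Proof of Theorem 5

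For $\theta\in\mathbb R^n$, let $x(\theta)_t=\sum_{k=0}^{n-1}\theta_ke^{2\pi\mathrm ikt/n}$. Then $\mathcal H(x(\theta))=n\Phi\operatorname{diag}(\theta)\Phi^\top$, where $\Phi$ is the unitary Fourier matrix. The singular values are $n|\theta_k|$. If $\theta$ has exactly $r$ nonzero entries, then $x(\theta)$ has Hankel rank $r$ and is $1$-incoherent.

The sequence $x(\theta)$ has period $n$, and at least $n$ consecutive indices have $w_t\ge n/2$. Parseval's identity gives
$$\|x(\theta)\|_2^2\ge n\|\theta\|_2^2,\qquad\|\mathcal H(x(\theta))\|_{F,\ell}^2\ge\tfrac12n^2\|\theta\|_2^2. \tag{D.1}$$
If the coordinates of $\theta$ receive independent random signs, then $|x(\theta)_t|^2$ has mean $\|\theta\|_2^2$ for every $t$.

**(a)** Let $\theta$ have $r$ nonzero entries of modulus $\delta/\sqrt{rm}$. Some choice of signs gives $\sum_s|x(\theta)_{t_s}|^2\le\delta^2$. Both $x(\theta)$ and $-x(\theta)$ can then produce the data $y=0$. In any seminorm, an estimator errs on one of them by at least the size of $\mathcal H(x(\theta))$. This size is $\sqrt r\,n\delta/\sqrt m$ in nuclear norm, and at least $n\delta/\sqrt{2m}$ in $\|\cdot\|_{F,\ell}$ by (D.1).

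**(b)** The sparse Varshamov–Gilbert lemma [RH23, Chapter 4] provides $J$ vectors in $\{0,1\}^n$, each with $r$ ones, at pairwise Hamming distance at least $r/2$, with $\log J\ge\frac r8\log(1+\frac n{2r})$. Scale them by $\alpha$, where
$$\alpha^2=\frac{\sigma^2}{32m}\log\Big(1+\frac n{2r}\Big).$$
Apply one common sign pattern, chosen so that $\sum_t\pi_t|x(\theta)_t|^2$ averages at most $r\alpha^2$ over the family.

The average Kullback–Leibler divergence to the pure-noise law is then at most $mr\alpha^2/\sigma^2\le\frac14\log J$. This bounds the mutual information between the data and a uniformly chosen member. For large $n$ we have $\log J\ge4\log2$, so by Fano's inequality every decoder errs with probability at least $1/2$.

By (D.1) and the formula for the singular values, distinct members are at distance at least $n\alpha/2$ in each of the four losses. An estimator with loss below $n\alpha/4$ would identify the member. Since $n\alpha\gtrsim\sigma n\sqrt{\log(n/r)/m}$, the claim follows. ∎
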